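# On the necessity of oblivious trees for background-free marginal feature attributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan showed that the marginal Shapley, Banzhaf and Owen values of an ensemble of oblivious trees are determined by its leaf values and leaf weights, so that no background dataset is needed. We determine how far this extends to other trees. Suppose that the weights of $r$ leaves, taken from trees of any shape, determine the marginal Shapley or Banzhaf values of a model. We prove that the model is then computed by an oblivious ensemble of depth at most $\log_2 r$ with at most $r^{\log_2 3}$ free parameters. The exponent $\log_2 3$ is optimal. For Owen values the polynomial bound fails: the worst case has $3^{(1/4+o(1))(\log_2 r)^2}$ parameters. If a small error is allowed, the gap becomes exponential, and the worst-case oblivious depth needed for a tree with $\ell$ leaves and error $\varepsilon$ is $\Theta(\sqrt{\ell\log(1/\varepsilon)})$. For generic leaf values we also find the exact number of probabilities that must be stored. The main tool is a sharp inequality for linear spans of boxes.

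## 1. Introduction

### 1.1. Motivation and summary of results

Let $f$ be a model with features $\mathbf X=(X_1,\dots,X_n)$, and let $N=\{1,\dots,n\}$. Marginal (interventional) attributions at an explicand $\mathbf x$ come from applying a game value to

$$v^{ME}(S)(\mathbf x)=\mathbb E[f(\mathbf x_S,\mathbf X_{-S})]\qquad(S\subseteq N).$$

They depend on the joint law of the features, which is usually supplied through a background dataset. A trained tree ensemble carries some information about this law in its *leaf weights*, the probabilities of reaching its leaves.

Filom et al. [4, Theorem 3.6 and Appendix F] proved that this information suffices when the trees are oblivious, as in CatBoost. For another tree $T$ with $\ell$ leaves they pass to an oblivious completion $\mathrm{obl}(T)$, which may have $2^{\ell-1}$ leaves [4, Appendix G].

Could a better formula, or a better choice of trees, do without the symmetry? An individual tree may lack a probability that occurs in the formula of [4], but that does not settle the matter. Other trees might supply it, or its coefficient might cancel. A converse must cover all ensembles, all leaf values and all ways of decoding the weights.

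We measure an ensemble by its *rank*, the number of linearly independent leaf indicators. This is its number of free parameters, and it is at most its total number of leaves. Our results are as follows.

▶ If the weights of an ensemble of rank $r$ determine the marginal Shapley values of $f$, then $f$ is computed by an oblivious ensemble of depth at most $\log_2r$ and rank at most $r^{\log_23}$ (Theorem 3.1). So, up to a polynomial change of size, the method of [4] covers every model that any exact background-free method can cover. The exponent cannot be lowered (Example 3.4).

▶ For generic leaf values, we find the least number of box probabilities that determine the Shapley values (Theorem 3.7).

▶ For Owen values, non-oblivious ensembles can be superpolynomially smaller than oblivious ones. The largest gap is quasi-polynomial, and we find the leading constant in its exponent (Theorem 3.9).

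▶ For approximate Shapley values the gap is exponential. The depth $\ell-1$ of $\mathrm{obl}(T)$ can be reduced to order $\sqrt{\ell\log(1/\varepsilon)}$, and no further (Theorem 3.10).

| Attributions determined by an ensemble of rank $\le r$ | Oblivious depth needed | Oblivious rank needed |
|---|---|---|
| Shapley or Banzhaf, exact | $\lfloor\log_2 r\rfloor$ | $\Theta(r^{\log_23})$ |
| Owen, exact | $(\frac14+o(1))(\log_2r)^2$ | $3^{(\frac14+o(1))(\log_2r)^2}$ |
| Shapley, small fixed error | $r^{\Omega(1)}$ | $2^{r^{\Omega(1)}}$ |

*Table 1. The worst-case cost of determining the same attributions with oblivious trees.*

### 1.2. Outline

Section 2 fixes notation, reviews earlier work and restates the problem in terms of linear algebra. Section 3.1 contains the main theorem and the examples showing its sharpness. Sections 3.2, 3.3 and 3.4 treat generic leaf values, Owen values and approximation. The proofs are in Appendix A.

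## 2. Preliminaries

### 2.1. Basic conventions and notation

- A *split* $(j,t)$ is the test $x_j>t$. A tree is *oblivious* if it is a perfect binary tree that uses one split on each level.
- A *box* is a non-empty set $\prod_j(a_j,b_j]\cap\mathbb R^n$, with infinite endpoints allowed. The splits given by its finite endpoints are its *sides*. We identify a leaf with its box and discard empty leaves. A box with $s$ sides is a leaf of a *decision list* with $s+1$ leaves, which checks the sides in turn and stops at the first violation.
- A *model* is a finite linear combination of indicators of boxes.
- For a finite family $\mathscr B$ of boxes, $V(\mathscr B)$ is the span of their indicators and the constant $1$. The *rank* of $\mathscr B$ is $\dim V(\mathscr B)$. An ensemble is treated as the family of all its leaves.
- Game values have the form
$$h_i[v]=\sum_{S\subseteq N\setminus\{i\}}w(S;i)\big(v(S\cup\{i\})-v(S)\big),\qquad w(S;i)\ge0.$$
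We call $h$ *positive* if all its weights are positive. The Shapley and Banzhaf values are positive.
- The Owen value [12] depends on a partition of $N$ into groups. Its weight $w(S;i)$ is positive exactly when each group not containing $i$ is either contained in $S$ or disjoint from $S$. It is efficient: $\sum_ih_i[v]=v(N)-v(\varnothing)$.

### 2.2. A review of earlier work

Path-dependent TreeSHAP [7] uses leaf weights alone, but it does not converge to the marginal Shapley values [4, 6]. Exact algorithms for general trees take a background dataset as input [6, 7, 9, 16, 17]. Several of them summarize it by probabilities of boxes: FastPD [6] uses the coordinate projections of all leaves, and the pattern counts of WoodelfHD [16] carry the same information. Our lower bounds apply to all summaries of this kind.

Uribarri and Matakos [15] prove lower bounds on the number of coalition values that a black-box method must query. In our setting the model is fully known, and only information about the data is limited. The closest statement we know is the observation in [4, Section 3.2] that the cell probabilities in their formula cannot in general be recovered from a non-oblivious tree.

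Three of our techniques have precedents. The triangularity in Lemma 3.2 is in the spirit of the partial derivative method of Nisan and Wigderson [10]. Proposition 3.3 resembles the reverse Sauer inequality [2]. Its proof reduces to a one-variable inequality by induction on coordinates, a scheme used for instance in [5].

### 2.3. Attributions determined by leaf weights

**Definition 2.1.** Fix a model $f$, a game value $h$ and $\varepsilon\ge0$. A family $\mathscr B$ *$\varepsilon$-explains* $f$ if some rule, given $f$ and the numbers $P(B)$ for $B\in\mathscr B$, returns $h_i[v^{ME}](\mathbf x)$ with error at most $\varepsilon$ for all $i$, all $\mathbf x$ and every law $P$ of $\mathbf X$. When $\varepsilon=0$ we say that $\mathscr B$ *explains* $f$.

The rule need not be linear or efficient. Define the *kernels*

$$K_i(\mathbf x,\mathbf z):=h_i\big[S\mapsto f(\mathbf x_S,\mathbf z_{-S})\big],\qquad\text{so that}\qquad h_i[v^{ME}](\mathbf x)=\int K_i(\mathbf x,\mathbf z)\,dP(\mathbf z).$$

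Let $U(f)$ be the span of $1$ and all the functions $K_i(\mathbf x,\cdot)$.

**Lemma 2.2.** *The family $\mathscr B$ $\varepsilon$-explains $f$ if and only if every $K_i(\mathbf x,\cdot)$ is within uniform distance $\varepsilon$ of $V(\mathscr B)$. In particular, $\mathscr B$ explains $f$ if and only if $U(f)\subseteq V(\mathscr B)$.*

### 2.4. The smallest oblivious ensemble

A *pattern* $\sigma$ is a set of splits on distinct features. The monomials

$$m_\sigma(\mathbf x):=\prod_{(j,t)\in\sigma}\mathbf 1[x_j>t]$$

form a basis of the space of models. Let $\Delta(f)$ consist of $\varnothing$ and all subsets of the patterns that occur in the expansion of $f$. Put

$$\rho(f):=|\Delta(f)|,\qquad d(f):=\max_{\sigma\in\Delta(f)}|\sigma|.$$

These depend only on the function $f$, and not on the trees that implement it.

**Lemma 2.3.** *Among oblivious ensembles computing $f$, the least rank is $\rho(f)$ and the least depth is $d(f)$. Both are attained by taking one tree for each maximal pattern of $\Delta(f)$. Every oblivious ensemble computing $f$ explains $f$, for every game value.*

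The last assertion is the qualitative content of the formulas in [4].

A finite set of splits cuts each axis into intervals. Choosing one interior point in each interval gives a *grid* $G=\prod_jG_j$. Splits on feature $j$ then correspond to pairs of consecutive points of $G_j$. Unless stated otherwise, we include all splits of $f$ and all sides of the boxes under discussion, so that functions can be identified with their restrictions to $G$.

For a pattern $\sigma$, a *$\sigma$-cube* is a set $Q=\prod_jQ_j\subseteq G$ in which $Q_j$ is the pair corresponding to $t$ if $(j,t)\in\sigma$, and is an arbitrary singleton otherwise. Write $\partial_Qf$ for the mixed difference of $f$ over $Q$.

The difference $\partial_Qm_\tau$ vanishes unless $\tau\supseteq\sigma$. In that case it equals $m_{\tau\setminus\sigma}$ evaluated at the fixed coordinates of $Q$. Since monomials are linearly independent, for $\sigma\ne\varnothing$ we have

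$$\sigma\in\Delta(f)\iff\partial_Qf\neq0\text{ for some $\sigma$-cube }Q.\tag{2.1}$$

## 3. Main results

### 3.1. Exact Shapley values force a small oblivious representation

**Theorem 3.1.** *Let $h$ be a positive game value, and suppose that a family of boxes of rank $r$ explains $f$. Then $d(f)\le\log_2r$, and*

$$\sum_{\sigma\in\Delta(f)}\lambda^{|\sigma|}\le r^{\log_2(1+2\lambda)}\qquad\text{for every }\lambda\ge\tfrac12.\tag{3.1}$$

*Consequently, $f$ is computed by an oblivious ensemble of depth at most $\log_2r$ and rank at most $r^{\log_23}$, with at most $r^{\log_25}$ leaves in total.*

Together with Lemma 2.3, this places the least rank of an explaining family between $\rho(f)^{\log_32}$ and $\rho(f)$, for every model $f$.

The upper end is attained by a decision list $T$ with $\ell$ leaves that computes a conjunction of $\ell-1$ splits on distinct features. There $d(f)=\ell-1$, so $r\ge2^{\ell-1}$. For this tree, no explaining ensemble has fewer leaves than $\mathrm{obl}(T)$.

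The theorem does not follow from counting dimensions. If $f$ is the indicator of a union of many separated intervals of one feature, then $\dim U(f)=2$ while $\rho(f)$ is large. The proof has to use the shape of boxes. Its first step shows that an interaction present anywhere in the input space is visible to the kernels on every parallel cube.

**Lemma 3.2.** *Let $\sigma\in\Delta(f)$.*

1. *If $h$ is positive, then for every $\sigma$-cube $Q$ the restriction map $U(f)\to\mathbb R^Q$ is onto.*
2. *Let $h$ be an Owen value. If the features of $\sigma$ meet $k\ge1$ groups, and one of these contains $a$ of them, then $\dim U(f)\ge2^{k+a-1}$.*

The second step is an inequality about boxes. We state it for vector-valued functions because the induction needs them.

**Proposition 3.3.** *Let $G$ be a grid and $\Delta$ a family of its patterns that is closed under taking subsets. Let $E$ be a real vector space of dimension $e\ge1$. Let $B_1,\dots,B_r\subseteq G$ be non-empty products of intervals, and let $v_1,\dots,v_r\in E$. Suppose that the functions $\mathbf 1_{B_a}v_a$ span $E^Q$ on every $\sigma$-cube $Q$ with $\sigma\in\Delta$. Then*

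$$\sum_{\sigma\in\Delta}\lambda^{|\sigma|}\le(r/e)^{\log_2(1+2\lambda)}\qquad\text{for every }\lambda\ge\tfrac12.$$

See Appendix A.2 for the proofs.

**Example 3.4 (the exponent is optimal).** Let $f$ be the indicator of $(0,1]^n$, and put

$$C_S:=\{\mathbf z: z_j\in(0,1]\text{ for all }j\in S\}.$$

The function $\mathbf z\mapsto f(\mathbf x_S,\mathbf z_{-S})$ is either $0$ or $\mathbf 1_{C_{N\setminus S}}$. So the boxes $C_S$, which have rank $2^n$, explain $f$. A pattern of $\Delta(f)$ uses, on each feature, the threshold $0$, the threshold $1$ or neither. The left side of (3.1) is therefore $(1+2\lambda)^n$, and equality holds for every $\lambda$.

To obtain an ensemble, take for each $S$ the decision list for $C_S$ that examines features in increasing order. Its other leaves have the form $C_{S'}\cap\{z_j\le0\}$ or $C_{S'}\cap\{z_j>1\}$, with $S'\subseteq\{1,\dots,j-1\}$. These two indicators add up to $\mathbf 1_{C_{S'}}-\mathbf 1_{C_{S'\cup\{j\}}}$, and there are $2^n-1$ pairs $(S',j)$. Hence the ensemble has rank $r<2^{n+1}$. With value $1$ on the leaf $C_N$ and $0$ elsewhere, it computes and explains $f$, while

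$$\rho(f)=3^n>\tfrac13\,r^{\log_23}.$$

A polynomial gap remains even when each feature has a single threshold.

**Example 3.5 (binary features).** Divide $3k$ bits $s_j=\mathbf 1[x_j>0]$ into $k$ triples. Let $f=F(s)$ be the product over the triples of $g=s_1s_2+s_1s_3+s_2s_3$. Then $\rho(f)=7^k$.

The six box indicators

$$1,\quad s_1,\quad s_2,\quad s_3,\quad s_1s_2s_3,\quad (1-s_1)(1-s_2)(1-s_3)$$

span a space $W$ containing $g$. Let $\xi$ and $\zeta$ be the bits of $\mathbf x$ and $\mathbf z$. Owen's integral formula [11] gives the Shapley kernel as

$$K_i=\int_0^1(\xi_i-\zeta_i)\,\frac{\partial F}{\partial s_i}\big(t\xi+(1-t)\zeta\big)\,dt.$$

Each triple not containing $i$ contributes a factor equal to $(1-t)^2g(\zeta)$ plus an affine function of $\zeta$. This factor lies in $W$. On the triple containing $i$ we use all eight cells. Thus $8k\cdot6^{k-1}$ boxes span all the kernels, and also $f$. Their decision lists form an ensemble of rank $O(k^26^k)$ that computes and explains $f$.

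We do not determine the optimal exponent for binary features. We also do not claim that the exponent $\log_25$, which counts redundant leaves, is optimal.

### 3.2. Generic leaf values: the exact number of probabilities

For a single tree, the condition used in [4] is also necessary.

**Corollary 3.6.** *Let $h$ be positive. A tree with distinct leaf values explains the function it computes if and only if its leaves are the cells of a grid partition.*

For an ensemble $\mathcal T$, let $\mathcal T^*$ be the family of boxes $\{\mathbf z:\mathbf z_S\in R_S\}$, where $R$ is a leaf, $S\subseteq N$, and $R_S$ is the projection of $R$ to the coordinates in $S$. These are the boxes used in [6]. They span all the functions $f(\mathbf x_S,\cdot)$, so they explain $f$ whatever the leaf values are. Almost always, nothing smaller does.

**Theorem 3.7.** *Fix a positive game value and the trees of an ensemble $\mathcal T$. For all vectors of leaf values outside a finite union of proper linear subspaces, the least rank of a family explaining the resulting model equals the rank of $\mathcal T^*$.*

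Both statements are proved in Appendix A.3.

**Example 3.8.** Take a perfect tree with $\ell=2^m$ leaves and a different feature at each internal node. Then $V(\mathcal T^*)$ has a basis indexed by the sets of internal nodes that lie on a common path from the root. Counting these sets by their deepest node gives

$$1+\sum_{j<m}4^j=\frac{\ell^2+2}{3}.$$

At depth six, a generic tree of this kind needs rank $1366$. An oblivious tree of that depth needs at most $64$.

### 3.3. Owen values: a quasi-polynomial gap

The Owen value omits most coalitions, and this changes the answer.

**Theorem 3.9.** *Suppose that a family of rank $r$ explains $f$ for the Owen value of some partition. Then*

$$d(f)\le\tfrac14(1+\log_2r)^2,\qquad\rho(f)\le r\cdot3^{\frac14(1+\log_2r)^2}.$$

*Conversely, for every $k$ there are a partition and an ensemble with at most $k(2k^2+1)4^k$ leaves that computes and explains a model with $d(f)=k^2$ and $\rho(f)=3^{k^2}$.*

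In the converse, $\log_2r\le2k+O(\log k)$. So the constant $\frac14$ is optimal in both bounds. The proof is in Appendix A.4.

### 3.4. Approximate Shapley values: an exponential gap

**Theorem 3.10.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for the Shapley value whenever $2^{1-\ell}\le\varepsilon\le\varepsilon_0$. Let $f$ be computed by a tree with $\ell$ leaves and values in $[0,1]$.*

1. *Some ensemble with $O(\ell^4/\varepsilon^2)$ leaves computes and $\varepsilon$-explains $f$.*
2. *Some oblivious ensemble of depth $O(\sqrt{\ell\log(1/\varepsilon)})$ $\varepsilon$-explains $f$.*
3. *Let $f$ be a conjunction of $\ell-1$ splits on distinct features. Then every oblivious ensemble that $\varepsilon$-explains $f$ has a tree that splits on $\Omega(\sqrt{\ell\log(1/\varepsilon)})$ distinct features. Its rank is therefore $2^{\Omega(\sqrt{\ell\log(1/\varepsilon)})}$.*

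In parts (2) and (3), the oblivious ensemble is not required to compute $f$. Parts (1) and (3) show that Theorem 3.1 has no analogue at a small fixed error. The proof, in Appendix A.5, relies on published bounds for polynomial approximation.

## Appendix A. Technical proofs

### A.1. Proofs for Section 2

*Proof of Lemma 2.2.* The integral of a function in $V(\mathscr B)$ is determined by the numbers $P(B)$. So a uniform approximation to $K_i(\mathbf x,\cdot)$ from $V(\mathscr B)$ provides a rule with the same error.

Conversely, suppose that $K=K_i(\mathbf x,\cdot)$ is at distance $\delta>\varepsilon$ from $V(\mathscr B)$. By duality in $\mathbb R^G$, there is a vector $\nu\perp V(\mathscr B)$ with $\|\nu\|_1=2$ and $\langle\nu,K\rangle=2\delta$. Since $\nu\perp1$, its positive and negative parts are probability measures. They agree on $\mathscr B$, and their attributions differ by $2\delta$. Every rule errs by at least $\delta$ on one of them. ∎

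**Remark A.1.** For $\varepsilon=0$, the failure is not confined to special distributions. If $P$ gives positive mass to every cell, a small multiple of $\nu$ can be added to its cell probabilities. This preserves all the numbers $P(B)$ and changes the attribution on the whole cell of $\mathbf x$. So the exact lower bounds hold even if the attributions need only be identified at one such $P$.

*Proof of Lemma 2.3.* The leaves of an oblivious tree are the cells cut out by its splits. Their indicators span exactly the monomials $m_\sigma$ with $\sigma$ made of those splits. For an oblivious ensemble $\mathcal T$, the space $V(\mathcal T)$ therefore has a basis of monomials indexed by a family of patterns that is closed under subsets.

If $f\in V(\mathcal T)$, this family contains $\Delta(f)$, which gives both lower bounds. With one tree for each maximal pattern, the family equals $\Delta(f)$.

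Finally, fixing some coordinates of $m_\sigma$ gives either $0$ or $m_\tau$ with $\tau\subseteq\sigma$. Hence $U(f)\subseteq V(\mathcal T)$. ∎

### A.2. Proofs for Section 3.1

*Proof of Lemma 3.2.* The constants settle the case $\sigma=\varnothing$. Otherwise let $A$ be the set of features of $\sigma$, and let $Q$ be a $\sigma$-cube. By (2.1), there is a $\sigma$-cube $Q'$ with $c:=\partial_{Q'}f\ne0$. Choose it so that the set $J\subseteq N\setminus A$ of coordinates where $Q$ and $Q'$ differ is as small as possible.

All coordinatewise mixtures of points of $Q$ and $Q'$ lie in a Boolean cube. Give it coordinates $(s,u)\in\{0,1\}^A\times\{0,1\}^J$, with $u=0$ on $Q$ and $u=\mathbf 1$ on $Q'$. On this cube $f$ is a multilinear polynomial $F(s,u)$. Write $s^R=\prod_{j\in R}s_j$.

For each $u$, the coefficient of $s^A$ in $F(\cdot,u)$ is the mixed difference of $f$ over the corresponding $\sigma$-cube. By minimality of $J$, it vanishes unless $u=\mathbf 1$. So this coefficient is $c\,u^J$.

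Take $\mathbf x=(\xi,\mathbf 1)\in Q'$ and $\mathbf z=(\zeta,0)\in Q$. Then $f(\mathbf x_S,\mathbf z_{-S})$ is a combination of monomials $\xi^R\zeta^{R'}$, with $R$ and $R'$ disjoint subsets of $A$. The coefficient of $\xi^R\zeta^{A\setminus R}$ is $c\,\delta_R(S)$, where

$$\delta_R(S):=\mathbf 1\big[S\cap(A\cup J)=R\cup J\big].$$

Fix $i\in A$ and apply $h_i$. The coefficient of $\xi^R$ in $K_i(\mathbf x,\mathbf z)$ is

$$c\,h_i[\delta_R]\,\zeta^{A\setminus R}+\big(\text{a combination of }\zeta^{R'}\text{ with }R'\subsetneq A\setminus R\big).\tag{A.1}$$

By Möbius inversion in $\xi$, the function (A.1) is a linear combination of the restrictions $K_i(\mathbf x,\cdot)|_Q$ with $\mathbf x\in Q'$. Moreover,

$$h_i[\delta_R]=\pm\sum_{S:\;S\cap(A\cup J)=(R\setminus\{i\})\cup J}w(S;i),\tag{A.2}$$

with the plus sign exactly when $i\in R$. The functions (A.1) with $h_i[\delta_R]\ne0$ have distinct leading monomials, so they are linearly independent.

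If $h$ is positive, (A.2) is non-zero for all $2^{|A|}$ sets $R$. This proves (1).

For (2), take $Q$ with $\partial_Qf\neq0$, so that $J=\varnothing$. Choose $i\in A$ in the group that contains $a$ features of $A$. Then (A.2) is non-zero whenever, in each of the other $k-1$ groups, $R$ contains all or none of the features of $A$. There are $2^{k-1}2^a$ such sets $R$. ∎

*Proof of Proposition 3.3.* Put $\gamma=\log_2(1+2\lambda)\ge1$ and $Z(\Delta)=\sum_{\sigma\in\Delta}\lambda^{|\sigma|}$. We prove

$$r\ge e\,Z(\Delta)^{1/\gamma}$$

by induction on the number $n$ of coordinates, for all $E$ simultaneously. There is nothing to prove if $\Delta$ is empty. If $n=0$ and $\Delta=\{\varnothing\}$, the vectors $v_a$ span $E$, so $r\ge e$.

For the inductive step, write $G=G'\times\{0,\dots,q\}$ and $B_a=B'_a\times I_a$. For $1\le t\le q$, let $(n,t)$ denote the split between $t-1$ and $t$. Define families of patterns of $G'$ by

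$$\Delta_0=\{\sigma\in\Delta:\sigma\text{ has no split on }n\},\qquad\Delta_t=\{\sigma\in\Delta_0:\sigma\cup\{(n,t)\}\in\Delta\}.$$

They are closed under subsets. With $b_t:=Z(\Delta_t)^{1/\gamma}$ we have

$$0\le b_t\le b_0,\qquad b_0\geq 1,\qquad Z(\Delta)=b_0^\gamma+\lambda\sum_{t=1}^qb_t^\gamma.$$

We apply the induction hypothesis in three ways.

*(i) Restricting to an end.* Let $r_-$ and $r_+$ be the numbers of indices $a$ with $0\in I_a$ and $q\in I_a$, respectively. If $\sigma\in\Delta_0$ and $Q'$ is a $\sigma$-cube of $G'$, then $Q'\times\{0\}$ and $Q'\times\{q\}$ are $\sigma$-cubes of $G$. Only the boxes just counted can meet them. Hence

$$r_-\ge eb_0,\qquad r_+\ge eb_0.$$

*(ii) Taking a difference.* Let $r_t$ be the number of indices $a$ for which $I_a$ contains exactly one of $t-1$ and $t$. Let $Q'$ be a $\sigma$-cube of $G'$ with $\sigma\in\Delta_t$. The given functions span $E^{Q'\times\{t-1,t\}}$, and subtracting the two layers maps this space onto $E^{Q'}$. The map sends the $r_t$ counted functions to $\pm\mathbf 1_{B'_a}v_a$ and the rest to zero. Hence

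$$r_t\ge eb_t.$$

*(iii) Keeping both layers.* Identify $E^{Q'\times\{t-1,t\}}$ with $(E\oplus E)^{Q'}$. The $a$-th function becomes $\mathbf 1_{B'_a}$ times the vector $\big(\mathbf 1_{I_a}(t-1)v_a,\ \mathbf 1_{I_a}(t)v_a\big)$. The induction hypothesis for $E\oplus E$ gives

$$r\ge2eb_t\qquad(1\le t\le q).$$

Every interval $I_a$ has two ends, so $r_-+r_++\sum_{t=1}^qr_t=2r$. Put $y=r/(eb_0)$ and $\beta_t=b_t/b_0$. Then (i) and (ii) give $y\ge1$ and $\sum_{t\ge1}\beta_t\le2(y-1)$. From (iii) and $b_t\le b_0$ we get $\beta_t\le\min(1,y/2)$. Since $2\lambda=2^\gamma-1$,

$$\frac{Z(\Delta)}{b_0^\gamma}=1+\lambda\sum_{t\ge1}\beta_t^\gamma\le1+(2^\gamma-1)(y-1)\min(1,y/2)^{\gamma-1}.\tag{A.3}$$

It remains to show that the right side is at most $y^\gamma$.

If $y\ge2$, convexity gives $(y^\gamma-1)/(y-1)\ge2^\gamma-1$, which is the required bound.

If $1\le y\le2$, put $\kappa=2-2^{1-\gamma}\in[1,2)$. The required bound is $1+\kappa(y-1)y^{\gamma-1}\le y^\gamma$, or equivalently

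$$\psi(y):=y^{\gamma-1}\big(\kappa-(\kappa-1)y\big)\ge1.$$

On $[1,2]$, the function $\psi$ is positive and $\log\psi$ is concave. Also $\psi(1)=\psi(2)=1$. Hence $\psi\ge1$ on this interval.

Thus $Z(\Delta)\le(b_0y)^\gamma=(r/e)^\gamma$. ∎

*Proof of Theorem 3.1.* Let $\mathscr B$ be the explaining family. Choose a basis of $V(\mathscr B)$ consisting of $r$ indicators of boxes from $\mathscr B\cup\{\mathbb R^n\}$. By Lemmas 2.2 and 3.2(1), they span $\mathbb R^Q$ on every $\sigma$-cube $Q$ with $\sigma\in\Delta(f)$.

In particular $r\ge2^{d(f)}$. Proposition 3.3 with $E=\mathbb R$ gives (3.1).

The ensemble of Lemma 2.3 has rank $|\Delta(f)|$ and at most $\sum_{\sigma\in\Delta(f)}2^{|\sigma|}$ leaves. The remaining claims follow from (3.1) with $\lambda=1$ and $\lambda=2$. ∎

### A.3. Proofs for Section 3.2

*Proof of Corollary 3.6.* If the leaves are the cells of a grid partition, the kernels are constant on leaves as functions of $\mathbf z$. Lemma 2.2 then applies.

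Conversely, suppose that the tree explains $f$, and let $(j,t)$ be a side of a leaf. Crossing that side changes the value of $f$, so $\{(j,t)\}\in\Delta(f)$ by (2.1). By Lemmas 2.2 and 3.2(1), the leaf indicators separate the two points of every $\{(j,t)\}$-cube. So no leaf meets both $\{x_j\le t\}$ and $\{x_j>t\}$. This holds for every side of every leaf. Each leaf is therefore a single cell of the partition cut out by these sides. ∎

*Proof of Theorem 3.7.* Only the lower bound needs proof.

First consider one leaf $R$, and let $A$ be the set of features on which it has a side. The kernels of $\mathbf 1_R$ depend on $\mathbf z$ only through the bits $\mathbf 1[z_j\in R_j]$, $j\in A$. Choosing one side of $R$ for each $j\in A$ gives a pattern $\sigma\in\Delta(\mathbf 1_R)$. On a $\sigma$-cube, each string of these bits occurs exactly once. By Lemma 3.2(1), $U(\mathbf 1_R)$ is the space of all functions of the bits. Summing over the leaves gives

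$$\sum_RU(\mathbf 1_R)=V(\mathcal T^*).\tag{A.4}$$

Now let $G$ be the grid given by the splits of $\mathcal T$ alone. Write $f_c$ for the model with leaf values $c$. Only finitely many subspaces $W\subseteq\mathbb R^G$ are spanned by vectors with entries in $\{0,1\}$. For each such $W$ containing $1$, put

$$L_W:=\{c: U(f_c)|_G\subseteq W\}.$$

This is a linear subspace, because the kernels are linear in $c$. Let $c$ lie outside all those $L_W$ that are proper.

Suppose that $\mathscr B$ explains $f_c$, and take $W=V(\mathscr B)|_G$. Then $c\in L_W$, so $L_W$ contains all vectors of leaf values. By (A.4), $W\supseteq V(\mathcal T^*)|_G$. Restriction to $G$ is injective on $V(\mathcal T^*)$. Hence $\dim V(\mathscr B)\ge\dim W\ge\dim V(\mathcal T^*)$. ∎

### A.4. Proofs for Section 3.3

**Lemma A.2.** *If $f$ is a linear combination of $r\ge1$ indicators of boxes, then $\rho(f)\le r\,3^{d(f)}$.*

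*Proof.* Assume $f\ne0$ and put $d=d(f)$. For each feature $j$, toss a fair coin. According to the outcome, set $\chi_{j,t}=\mathbf 1[x_j>t]$ for all $t$, or $\chi_{j,t}=\mathbf 1[x_j\le t]$ for all $t$.

The products $\chi_\sigma=\prod_{(j,t)\in\sigma}\chi_{j,t}$ form another basis of the space of models. For any family of patterns closed under subsets, the $\chi_\sigma$ and the $m_\sigma$ have the same span. So $\Delta(f)$ is unchanged if it is defined using the new basis. It follows that every $\tau\in\Delta(f)$ is contained in a pattern of size at most $d$ that occurs in the $\chi$-expansion of one of the $r$ boxes.

Consider a box with two sides on each of $p$ features and one side on each of $q$ features.

- A two-sided feature contributes a factor $\pm(\chi_{j,a_j}-\chi_{j,b_j})$.
- A one-sided feature contributes either $\chi_{j,t}$ or $1-\chi_{j,t}$. The set $J$ of features of the first kind is a uniformly random subset of the $q$ features.

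Every pattern in the expansion uses all $p$ two-sided features and all of $J$. If $p>d$, the box accounts for no $\tau$. Otherwise, a pattern $\tau$ that it accounts for is specified by one of $3^p$ choices on the two-sided features, together with a set $I$ of one-sided features satisfying $|I\cup J|\le d-p$.

There are $\binom qu3^u$ pairs $(I,J)$ with $|I\cup J|=u$. So the expected number of such $\tau$ is at most

$$3^p\,2^{-q}\sum_{u\le d-p}\binom qu3^u\le3^d.$$

Summing over the boxes proves the lemma. ∎

*Proof of Theorem 3.9.* The bounds are trivial if $d(f)=0$. Otherwise take $\sigma\in\Delta(f)$ of size $d(f)$. Suppose that its features meet $k$ groups, and that the largest intersection has size $a$. Lemmas 2.2 and 3.2(2) give $k+a\le1+\log_2r$. Hence

$$d(f)\le ka\le\tfrac14(1+\log_2r)^2.$$

By efficiency, $\sum_iK_i(\mathbf x,\mathbf z)=f(\mathbf x)-f(\mathbf z)$, so $f\in U(f)$. Thus $f$ is a combination of $r$ indicators of boxes, and Lemma A.2 gives the bound on $\rho(f)$.

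For the converse, take the model of Example 3.4 with $n=k^2$, and divide the features into $k$ groups of size $k$. Every coalition in the Owen formula consists of some whole groups and a subset of one further group. There are at most $k4^k$ such coalitions $S$, and the corresponding boxes $C_{N\setminus S}$ explain $f$. Each is a leaf of a decision list with at most $2k^2+1$ leaves. The coalition $S=\varnothing$ supplies the box $C_N$, so these lists also compute $f$. Finally, $d(f)=k^2$ and $\rho(f)=3^{k^2}$. ∎

### A.5. Proofs for Section 3.4

We use three published results. All implied constants are absolute.

- **(F1)** (Reichardt [13], with Beals et al. [1].) A Boolean function with a De Morgan formula of size $s$ is approximated within $1/3$, at every Boolean input, by a real polynomial of degree $O(\sqrt s)$.
- **(F2)** (Sherstov [14].) For every polynomial $p:\{0,1\}^k\to[-1,1]$ and $0<\eta<1/2$, there is a polynomial $\tilde p$ of degree $O(\deg p+\log(1/\eta))$ such that $|p(y)-\tilde p(y+\delta)|<\eta$ for all $y\in\{0,1\}^k$ and $\delta\in[-1/3,1/3]^k$.
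- **(F3)** (Buhrman et al. [3].) For $2^{-n}\le\varepsilon\le1/3$, a polynomial that approximates the OR of $n$ bits within $\varepsilon$ at every Boolean input has degree $\Omega(\sqrt{n\log(1/\varepsilon)})$.

*Proof of Theorem 3.10.* **(1)** The tree uses at most $\ell-1$ features, and the kernels of the others vanish. Its grid $G$ has at most $2^{\ell-1}$ points.

For each used feature $i$, draw $M=\lceil3\ell/\varepsilon^2\rceil$ independent coalitions $S$ with probabilities $w(S;i)$. Average the differences

$$f(\mathbf x_{S\cup\{i\}},\mathbf z_{-(S\cup\{i\})})-f(\mathbf x_S,\mathbf z_{-S}).$$

They lie in $[-1,1]$ and have mean $K_i(\mathbf x,\mathbf z)$. By Hoeffding's inequality, the probability that the average errs by more than $\varepsilon$ at some $(\mathbf x,\mathbf z)\in G^2$ is at most $2\cdot4^{\ell-1}e^{-M\varepsilon^2/2}<1$. Fix coalitions for which this does not happen.

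As functions of $\mathbf z$, all the averages lie in the span of at most $2\ell^2M$ boxes obtained by projecting leaves. Each box has at most $\ell-1$ sides. Add their decision lists, with zero leaf values, to the original tree and apply Lemma 2.2.

**(2)** Regard the outcomes of the internal nodes as separate Boolean variables. We construct a polynomial $g$ in them, of degree $D=O(\sqrt{\ell\log(1/\varepsilon)})$, with $\|f-g\|_\infty\le\varepsilon/2$. Since $f=\int_0^1\mathbf 1[f>\theta]\,d\theta$ is a convex combination of $\{0,1\}$-labelings of the same tree, we may assume that the leaf values are $0$ and $1$.

Put $k=\lceil\log_2(1/\varepsilon)\rceil\le\ell$ and $b=\lceil\ell/k\rceil$. From the tree of internal nodes, repeatedly detach a minimal descendant subtree with at least $b$ nodes, and keep any remainder as a last piece. This gives at most $k+1$ connected pieces, each with fewer than $2b$ nodes. Associate with each piece up to two bits:

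- whether a point started at its top node reaches a leaf of value $1$ without entering another piece;
- if it has a parent piece, whether a point started at the top of the parent passes directly from the parent into it.

These bits determine $f$, so $f$ is a $\{0,1\}$-valued polynomial of degree at most $2k+2$ in them. Each bit is computed by a decision tree with fewer than $2b$ internal nodes, and hence by a formula of size $O(b)$.

Approximate each bit using (F1), and substitute the results into the polynomial given by (F2) with $\eta=\varepsilon/2$. This yields $g$, of degree $O(k\sqrt b)=O(\sqrt{k\ell})$.

Each monomial of $g$ is computed by an oblivious tree of depth at most $D$. By Lemmas 2.2 and 2.3, the leaves of the resulting ensemble span the kernels of $g$. These are within $\varepsilon$ of the kernels of $f$, so Lemma 2.2 applies.

**(3)** Let $n=\ell-1$. We may take $f=\prod_{j\le n}\mathbf 1[x_j>1/2]$. Put $\mathbf x=(1,\dots,1)$. Suppose that $\mathbf z\in\{0,1\}^n$ has $b$ zero coordinates, including $z_1$. Then $S\mapsto f(\mathbf x_S,\mathbf z_{-S})$ is the unanimity game of those coordinates, so $K_1(\mathbf x,\mathbf z)=1/b$.

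Suppose that an oblivious ensemble $\varepsilon$-explains $f$ and that each of its trees uses at most $D$ features. Its leaf indicators have degree at most $D$ on $\{0,1\}^n$. Apply Lemma 2.2, set $z_1=0$, and average over permutations of the other coordinates, as in [8]. This gives a univariate polynomial $p$ of degree at most $D$ with

$$|p(b)-1/b|\le\varepsilon\qquad(b=1,\dots,n).$$

Let $m=\lceil\sqrt n\rceil$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put

$$u(b)=\frac{n\big(1-T_m(1-2b/n)\big)}{2m^2b}.$$

Since $T_m(1)=1$ and $T_m'(1)=m^2$, this is a polynomial of degree $m-1$ with $u(0)=1$. Since $|T_m|\le1$ on $[-1,1]$, we have $0\le u(b)\le1/b$ on $[1,n]$.

The polynomial $(1-bp(b))\,u(b)$ has degree at most $D+m$. It equals $1$ at $b=0$ and has absolute value at most $\varepsilon$ at $b=1,\dots,n$. One minus this polynomial, evaluated at the sum of $n$ bits, approximates their OR within $\varepsilon$. By (F3),

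$$D+\lceil\sqrt n\rceil=\Omega\big(\sqrt{n\log(1/\varepsilon)}\big).$$

For $\varepsilon_0$ small enough, the term $\lceil\sqrt n\rceil$ can be absorbed. Finally, an oblivious tree that splits on $D$ distinct features has at least $2^D$ non-empty leaves, which gives the bound on the rank. ∎
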